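# Exact Bounds for Integer Programs: One Supergroup for All Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that the Lagrangian group bound for a bounded integer program becomes exact on a large enough supergroup, which depends on the right-hand side. This paper treats pure integer programs in equality form, with a fixed integer matrix and fixed linear costs admitting a dual feasible basis. Boundedness is not assumed. A divisibility condition is proved necessary for a group to be exact for every right-hand side, and sufficient once the moduli share a factor above a threshold polynomial in the dimensions and the largest minor. For a fixed number $m\ge2$ of rows and large normalized volume $V$, the uniform modulus needed in the worst case is exactly Landau's function $g(V-1)$, and the group order needed is $\exp((1+o(1))\sqrt{mV\log V})$. For entries bounded by $\alpha$, the logarithm of this order is $\Theta(\alpha^{m/2}\sqrt{\log\alpha})$. Earlier results, which do not use the costs, give $O(\alpha^m)$.

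---

Fisher and Shapiro [11] bound the value of an integer program by attaching Lagrange multipliers to Gomory's group problem [12]. Bell [2, Theorem 7] proved that, when the L.P. region is bounded, some finite extension of the group leaves no duality gap. Bell and Shapiro [4] developed this into an iterative procedure. Bell's moduli exceed the ranges of the basic variables, so they grow without limit with the right-hand side.

Finite descriptions of the optimal value for all right-hand sides go back to Wolsey [18] and to Blair and Jeroslow [5]. That a single group can serve follows from recent theorems on convexity along residue classes. These are due to Cslovjecsek et al. [9] for feasibility, Eisenbrand and Rothvoss [10] for linear costs, and Ligthart [15] for separable convex costs. The best modulus is Ligthart's $2^{O((\sqrt m\,\alpha)^m)}$, for $m$ rows and entries of absolute value at most $\alpha$. It serves all such matrices and objectives together, and he notes that any modulus doing so is at least $2^{\Omega(\alpha^m)}$.

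Here the matrix and the linear costs are given, as they are in Gomory's and Bell's constructions. Above a polynomial threshold, the groups which close the gap for every right-hand side are characterized completely (Theorem 6). One of them can be built from L.P. bases alone. For fixed $m\ge2$ this replaces the exponent $\alpha^m$ by $\alpha^{m/2}\sqrt{\log\alpha}$, which is shown to be best possible (Theorem 9). In terms of volume the worst-case modulus is found exactly (Theorems 7 and 8).

Section 1 sets out the dual problem and the known facts that are needed.

## 1. The Supergroup Dual

Let $A$ be an $m\times n$ integer matrix of rank $m$ with columns $a_j$, and let $c\in\mathbb R^n$. For $b\in\mathbb Z^m$ put

$$z(b)=\min\{cx : Ax=b,\ x\ge0\text{ integer}\},\tag{1}$$

with $z(b)=\infty$ if there is no solution. Let $z_{LP}(b)$ be the value of the L.P. relaxation. It is assumed throughout that a dual feasible basis exists, that is,

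$$U=\{u\in\mathbb R^m: uA\le c\}\neq\emptyset .$$

The minimum in (1) is then attained whenever (1) is feasible. Only the cheapest copy of a repeated column matters, so the columns are taken to be distinct.

A *lattice* will mean a subgroup $\Lambda$ of finite index in $\mathbb Z^m$. Its group is $G=\mathbb Z^m/\Lambda$. Define

$$X(b)=\{x\ge0\text{ integer}: Ax-b\in\Lambda\},$$

$$L(u,b)=\min_{x\in X(b)}\{cx+u(b-Ax)\},\qquad L(b)=\sup_{u\in U}L(u,b).\tag{2}$$

Clearly $L(b)\le z(b)$. The quantity $L(u,b)-ub$ is a shortest route distance in $G$, with arc lengths $c_j-ua_j$, so one shortest route tree gives it for every $b$.

Bell's supergroup for a dual feasible basis $B_0$ is the case

$$\Lambda=B_0\Delta\mathbb Z^m,\qquad \Delta=\operatorname{diag}(\delta_1,\dots,\delta_m).$$

His multiplier $\bar u$ corresponds to $u=(c_{B_0}-\bar u)B_0^{-1}$. If all the $\delta_i$ equal $\delta$, then $\delta$ is called a *uniform modulus*.

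Call $\Lambda$ *exact* if $L(b)=z(b)$ for every $b\in\mathbb Z^m$. Call a positive integer $k$ a *period* if $k\mathbb Z^m$ is exact. The following standard consequence of duality connects these terms with [9, 10, 15].

**Lemma 1.** $\Lambda$ is exact if and only if, on each coset of $\Lambda$, $z$ agrees with a convex function $\mathbb R^m\to\mathbb R\cup\{\infty\}$.

*Proof.* On a coset, $L$ is either identically infinite or a supremum of affine functions. This gives one direction.

Conversely, suppose $z$ is convex on cosets and $X(b)\ne\emptyset$. The convex hull of $X(b)$ is a polyhedron with recession cone $\mathbb R^n_+$. By L.P. duality, $L(b)$ is the least value of $\sum\lambda_tcx^t$ over convex combinations of points $x^t\in X(b)$ with $\sum\lambda_tAx^t=b$, and is infinite if there is none. Each such value is at least $\sum\lambda_tz(Ax^t)\ge z(b)$. ||

Let $D$ be the largest absolute value of an $m\times m$ minor of $A$, and put

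$$V=m!\operatorname{vol}\operatorname{conv}(0,a_1,\dots,a_n),\qquad K=2(m+1)n^3D^3,\qquad \Gamma=nD\sum_j|c_j| .$$

The integer $V$ is the *normalized volume*.

A *kernel vector* is a real vector $d$ with $Ad=0$. By the theorems of Carathéodory and Cramer (see [8, 16]), every kernel vector can be written

$$d=\sum_i\mu_iw^i,\qquad \mu_i>0,\tag{3}$$

with at most $n$ terms. Here each $w^i$ is a nonzero integer kernel vector with entries of absolute value at most $D$, and each nonzero $w^i_j$ has the sign of $d_j$.

The next lemma is the proximity argument of Cook, Gerards, Schrijver and Tardos [8], applied to an extended group relaxation in the sense of [13, 17].

**Lemma 2.** Let $\bar x\ge0$ be real with $A\bar x=b$, and let $S=\{j:\bar x_j\ge nD\}$. Suppose that $x$ is integer, $Ax=b$, and $x$ is non-negative off $S$. Then

i) $z(b)\le c\bar x+\Gamma$;

ii) if $\bar x$ is an optimal solution of (1), then $cx\ge c\bar x$.

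*Proof.* Apply (3) to $x-\bar x$ and put

$$x'=x-\sum\lfloor\mu_i\rfloor w^i=\bar x+\sum(\mu_i-\lfloor\mu_i\rfloor)w^i .$$

Each $x'_j$ lies between $\bar x_j$ and $x_j$, and within $nD$ of $\bar x_j$. So $x'$ is feasible in (1), which gives i).

In case ii), $\bar x+w^i$ is feasible for the same reasons whenever $\mu_i\ge1$, and then $cw^i\ge0$. Hence $cx\ge cx'\ge c\bar x$. ||

In particular $z(b)\le z_{LP}(b)+\Gamma$ whenever $z(b)$ is finite. Any larger lower bound therefore proves infeasibility.

## 2. The Method

For $u\in U$ the set

$$\tau(u)=\{j: ua_j=c_j\}$$

will be called a *cell*. The cells form the regular subdivision defined by $c$, whose connection with group relaxations is studied by Hoşten and Thomas [13]. Write $\mathbb RA_\tau$ and $\mathbb ZA_\tau$ for the real and the integer combinations of the columns in $\tau$. The condition to be imposed on the group is

$$\Lambda\cap\mathbb RA_\tau\subseteq\mathbb ZA_\tau\qquad\text{for every cell }\tau.\tag{4}$$

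It is inherited by sublattices.

**Theorem 3.** Every exact lattice satisfies (4).

*Proof.* Let $\tau=\tau(u)$ and $t\in\Lambda\cap\mathbb RA_\tau$. Some positive multiple $Nt$ lies in $\mathbb ZA_\tau$. Hence $Nt=A(x^1-x^0)$ for non-negative integer vectors $x^0,x^1$ supported on $\tau$.

Put $b=Ax^0+t$. Both $x^0$ and $x^1$ lie in $X(b)$. The point $\hat x=(1-1/N)x^0+x^1/N$ has $A\hat x=b$ and $c\hat x=ub$. Averaging in (2) gives $L(v,b)\le ub$ for every $v\in U$.

By exactness, (1) has a solution $x$ with $cx\le ub$, that is, $(c-uA)x\le0$. Thus $x$ is supported on $\tau$, and $t=A(x-x^0)\in\mathbb ZA_\tau$. ||

A lattice satisfying (4) is obtained by combining the Gomory groups of several bases. Bell and Fisher [3] intersect the corner polyhedra of different bases; here it is the lattices that are intersected.

Fix a dual feasible basis $B_0$, and add $\varepsilon^j$ to $c_j$ for every column $j$ outside $B_0$. Let $\mathcal B$ be the set of bases which are dual feasible for the perturbed costs, for all small $\varepsilon>0$. Then $B_0\in\mathcal B$, and every member of $\mathcal B$ is dual feasible for $c$. No nonzero kernel vector is supported in $B_0$, so no perturbed nonbasic reduced cost vanishes. Define

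$$\Lambda_0=\bigcap_{B\in\mathcal B}B\mathbb Z^m .$$

Call $c$ *nondegenerate* if every dual feasible basis has strictly positive nonbasic reduced costs. In that case $\mathcal B$ consists of all the dual feasible bases. Part i) below is the usual volume count for a triangulation.

**Theorem 4.**

i) $\sum_{B\in\mathcal B}|\det B|\le V$.

ii) $\Lambda_0$ satisfies (4). If $c$ is nondegenerate, (4) is equivalent to $\Lambda\subseteq\Lambda_0$.

iii) There are at most $2^mV$ cells.

*Proof.* i) At a point interior to the cone of $B\in\mathcal B$, the perturbed L.P. has a unique optimal solution, whose support is $B$. So these cones have disjoint interiors. The same holds for the simplices $\operatorname{conv}(0,B)$, which have volume $|\det B|/m!$ and lie in $\operatorname{conv}(0,a_1,\dots,a_n)$.

ii) Let $\tau=\tau(u)$. Choose a point $a$ in the cone of the columns in $\tau$ which lies in no proper subspace of $\mathbb RA_\tau$ spanned by columns. Some $B\in\mathcal B$ is optimal for the perturbed L.P. with right-hand side $a$, and hence also for $c$. Since $u$ is dual optimal for $a$, the basic solution is supported on $\tau$. Therefore the columns of $B$ that belong to $\tau$ span $\mathbb RA_\tau$.

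Now let $t\in\Lambda_0\cap\mathbb RA_\tau$. The vector $B^{-1}t$ is integer and is supported on these columns. This proves (4) for $\Lambda_0$.

If $c$ is nondegenerate, each $B\in\mathcal B$ is itself a cell, so (4) forces $\Lambda\subseteq B\mathbb Z^m$.

iii) A spanning subset of $\tau(u)$ determines the restriction of $u$ to $\mathbb RA_\tau$, and hence determines $\tau$. By the proof of ii) such a subset can be found inside a member of $\mathcal B$, and $|\mathcal B|\le V$ by i). ||

The method is to list $\mathcal B$ by pivoting from $B_0$, and then to use any sublattice of $\Lambda_0$ contained in $k\mathbb Z^m$ for some $k\ge K$. No right-hand side is consulted and no integer program is solved.

## 3. An Example

The example of [2] has

$$A=\begin{pmatrix}3&1&9&0\\-12&7&0&3\end{pmatrix},\qquad c=(4,1,0,0).$$

The costs are nondegenerate. There are two dual feasible bases: $B_0=(a_3,a_4)$, with $u=0$, and $(a_1,a_3)$, with $u=(0,-\tfrac13)$. The vector $ia_1+ja_3$ lies in $B_0\mathbb Z^2$ exactly when $3$ divides $i$, so

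$$\Lambda_0=9\mathbb Z\times36\mathbb Z=B_0\operatorname{diag}(1,12)\,\mathbb Z^2 .$$

Thus (4) says precisely that $12$ divides $\delta_2$. Bell tries $\delta_2=1,2,\dots$ for $b=(11,11)$, and his gap first closes at $\delta=(1,12)$. Here the same vector comes from two L.P. bases.

Condition (4) is not sufficient by itself. Take $A=(D-1,\ D)$ with $D\ge3$, and $c=0$. The cells are $\emptyset$ and $\{1,2\}$, so every lattice satisfies (4). The Frobenius number $k=D^2-3D+1$ has $z(k)=\infty$, while $z(0)=z(Dk)=0$. By Lemma 1, $k\mathbb Z$ is not exact. A threshold of order at least $D^2$ is therefore unavoidable.

## 4. Convergence

The multipliers will be built from central points of the faces of $U$.

**Lemma 5.** Let $F\subseteq\mathbb R^m$ be a nonempty polyhedron, and put

$$h(s)=\sup_{u\in F}us,\qquad \omega(s)=h(s)+h(-s)\ge0 .$$

There is a point $u^F\in F$ such that $h(s)-u^Fs\ge\omega(s)/(m+1)$ whenever $\omega(s)$ is finite.

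*Proof.* The vectors $s$ with $\omega(s)$ finite form a subspace, and the orthogonal projection of $F$ on it is a polytope. By Minkowski's centroid inequality [6], the centroid of an $r$-dimensional convex body is separated from each supporting hyperplane by at least $1/(r+1)$ of the width in that direction. Let $u^F$ be a point of $F$ which projects to the centroid. ||

**Theorem 6.** Let $\Lambda\subseteq k\mathbb Z^m$ for some integer $k\ge K$.

i) $\Lambda$ is exact if and only if it satisfies (4).

ii) If (4) holds, a set of at most $2^mV$ multipliers, depending only on $A$ and $c$, suffices for every $b$ with a feasible L.P. The best of their bounds $L(u,b)$ equals $z(b)$ if (1) is feasible, and exceeds $z_{LP}(b)+\Gamma$ if it is not.

*Proof.* Necessity is Theorem 3. Assume (4) and fix $b$. If the L.P. is infeasible, then $L(b)\ge\sup_{u\in U}ub=\infty$.

Otherwise let $\bar x$ be an optimal solution of (1) if there is one, and an optimal L.P. solution if there is not. Put

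$$S=\{j:\bar x_j\ge nD\},\qquad F=\{u\in U: ua_j=c_j\text{ for all }j\in S\}.$$

The face $F$ is nonempty. If $\bar x$ is L.P. optimal, this is complementary slackness. If $\bar x$ is optimal in (1), then Lemma 2 ii) gives $cd\ge0$ for every integer kernel vector $d$ that is non-negative off $S$. By (3) the same holds for real $d$, and Farkas' lemma gives $F\neq\emptyset$.

Take $h$, $\omega$ and $u^F$ from Lemma 5. By duality,

$$h(s)=\min\{cf: Af=s,\ f\text{ non-negative off }S\}.\tag{5}$$

*The multiplier.* The cone $C=\{s:h(s)<\infty\}$ is generated by all the $a_j$ together with $-a_j$ for $j\in S$. Each of its facets has an integer inner normal $\varphi$ of the form

$$\varphi s=\pm\det(a_{j_1},\dots,a_{j_{m-1}},s).$$

Thus $0\le\varphi a_j\le D$ for all $j$, and $\varphi a_j=0$ for $j\in S$. Fix one such normal for each facet and let $\psi$ be their sum, with $\psi=0$ if $C=\mathbb R^m$. Put

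$$u^*=u^F-M\psi,\qquad\text{where}\quad M\ge M_F=\Gamma+1+nD\sum_j(c_j-u^Fa_j).$$

Then $u^*\in U$.

Let $x\in X(b)$ and write $Ax-b=ks$, with $s$ integer. The value of $x$ in (2) at $u^*$ is

$$cx-ku^Fs+Mk\,\psi s.\tag{6}$$

For each facet normal,

$$k\,\varphi s=\varphi Ax-\varphi A\bar x\ge-n^2D^2>-k,$$

so the integer $\varphi s$ is non-negative. There are therefore two cases.

*Case 1: $\psi s\ge1$.* We have

$$cx-ku^Fs=u^Fb+(c-u^FA)x\ge u^Fb .$$

The reduced costs $c_j-u^Fa_j$ vanish on $S$, so

$$c\bar x-u^Fb=(c-u^FA)\bar x\le nD\sum_j(c_j-u^Fa_j).$$

Hence (6) is at least $u^Fb+M\ge c\bar x+\Gamma+1$.

*Case 2: $\varphi s=0$ for every facet.* It will be shown that (1) is feasible and that (6) is at least $z(b)$.

Both $s$ and $-s$ lie in $C$, so $\omega=\omega(s)$ is finite. Take a strictly complementary optimal pair for (5) and its dual. Let $v\in F$ be the dual solution and put $\sigma=\tau(v)\supseteq S$. The primal solution is supported on $\sigma$ and is positive on $\sigma\setminus S$. In particular $ks\in\Lambda\cap\mathbb RA_\sigma$. By (4) there is an integer vector $y$, supported on $\sigma$, with

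$$Ay=ks,\qquad cy=vAy=k\,h(s).\tag{7}$$

The integer vector $x-y$ satisfies the equations of (1), but may be negative on $\sigma$. The next two steps correct this at a cost which does not depend on $k$.

First, for each $j\in\sigma\setminus S$ there is an integer kernel vector $r^j$, non-negative off $S$, with

$$r^j_j\ge n^2D^2,\qquad cr^j\le2n^2D^3\omega.\tag{8}$$

To find it, maximize $f_j$ over the optimal solutions of (5). Either $f_j$ is unbounded, or it attains a positive maximum at a solution supported on independent columns. In the latter case Cramer's rule gives $f_j\ge1/D$, since $s$ is integer. So in both cases some optimal solution has $f_j\ge1/D$.

Add to it an optimal solution of (5) for $-s$. The sum is a kernel vector of cost $\omega$, non-negative off $S$, whose $j$-th entry is at least $1/D$. In its decomposition (3) every term is non-negative off $S$, so $cw^i=(c-vA)w^i\ge0$. Some term $w$ must therefore have $w_j\ge1$ and $cw\le D\omega w_j$. Put

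$$r^j=\lceil n^2D^2/w_j\rceil\, w .$$

Then $n^2D^2\le r^j_j\le2n^2D^2$, and (8) follows.

Second, apply (3) to the kernel vector $d=x-y-\bar x$. For $j\notin\sigma$ we have $d_j\ge-\bar x_j>-nD$. Let $I$ index the terms $w^i$ that are non-negative off $\sigma$. These have $cw^i=(c-vA)w^i\ge0$. Every other term has an entry at most $-1$ off $\sigma$, so by the agreement of signs

$$\sum_{i\notin I}\mu_i\le(n-|\sigma|)\,nD .$$

Put

$$d'=d-\sum_{i\in I}\lfloor\mu_i\rfloor w^i .$$

Then $cd'\le cd$, and $\bar x+d'$ is integer. Each $d'_j$ lies between $0$ and $d_j$, so $\bar x+d'$ is non-negative off $\sigma$. For $j\in\sigma$,

$$|d'_j|\le D\bigl(n+(n-1)nD\bigr)\le n^2D^2 .$$

Consequently

$$\tilde x=\bar x+d'+\sum_{j\in\sigma\setminus S}r^j$$

is integer, satisfies $A\tilde x=b$, and is non-negative off $S$. By Lemma 2 i), problem (1) is feasible, and so $\bar x$ was chosen optimal in it. By Lemma 2 ii), $c\tilde x\ge c\bar x$. With (8) this gives

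$$cd\ge cd'\ge-2n^3D^3\omega .$$

By (7) and Lemma 5, the value (6) is now

$$c\bar x+cd+k\bigl(h(s)-u^Fs\bigr)\ \ge\ z(b)+\Bigl(\frac{k}{m+1}-2n^3D^3\Bigr)\omega\ \ge\ z(b).$$

*Conclusion.* If (1) is feasible, the two cases give $L(u^*,b)\ge z(b)$, and so equality holds.

If (1) is infeasible, Case 2 cannot occur. Then $L(u^*,b)\ge u^Fb+M>z_{LP}(b)+\Gamma$, and letting $M\to\infty$ gives $L(b)=\infty$.

Finally, with $M=M_F$ the multiplier $u^*$ depends only on the face $F$. The nonempty faces of $U$ correspond one to one with the cells, so Theorem 4 iii) completes the proof. ||

Thus no ascent is needed. The value $z(b)$ can be read from a fixed collection of shortest route trees and one L.P. A shortest route need not itself solve (1) when there are ties, but an optimal solution can be found by tracing the relation $z(b)=\min_j\{c_j+z(b-a_j)\}$ back to $b=0$.

**Corollary 6.1.**

i) If $N$ is the least index of a lattice satisfying (4), the least index of an exact lattice lies between $N$ and $K^mN$.

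ii) Let $q$ be the least common multiple of the exponents of the finite groups $(\mathbb Z^m\cap\mathbb RA_\tau)/\mathbb ZA_\tau$, over all cells $\tau$. Every period is a multiple of $q$, and every multiple of $q$ which is at least $K$ is a period.

*Proof.* If $\Lambda$ satisfies (4), then $K\Lambda$ is exact. The lattice $k\mathbb Z^m$ satisfies (4) exactly when $q$ divides $k$. Now apply Theorems 3 and 6. ||

**Corollary 6.2.** Let $c$ be nondegenerate and $\gcd(\delta_1,\dots,\delta_m)\ge K$. Bell's supergroup closes the gap for every right-hand side if and only if $B^{-1}B_0\Delta$ is an integer matrix for every dual feasible basis $B$.

*Proof.* The condition says that $B_0\Delta\mathbb Z^m\subseteq\Lambda_0$. Apply Theorems 4 ii) and 6. ||

## 5. The Size of the Group

Let $g(N)$ be the largest least common multiple of positive integers whose sum is at most $N$, with $g(0)=1$. Landau [14] proved that

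$$\log g(N)\sim\sqrt{N\log N}.$$

The function enters because Theorem 4 bounds the *sum* of the relevant determinants. It arises for a similar reason in Chrobak's work on unary automata [7]. The prime number theorem will be used in the forms

$$\sum_{p\le P}1\sim\frac P{\log P},\qquad\sum_{p\le P}\log p\sim P,\qquad\sum_{p\le P}p\sim\frac{P^2}{2\log P}.$$

Clearly $D\le V$. Also $n\le V+m$, since a triangulation using $0$ and all the columns as vertices has at least $n-m$ simplices. So $K$ is bounded by a polynomial in $m$ and $V$.

**Theorem 7.**

i) For every dual feasible basis $B_0$, the lattice $\delta B_0\mathbb Z^m$ is exact for some $\delta\le\max\{g(V-1),2K\}$.

ii) Some period is at most $\max\{g(V),2K\}$.

iii) The lattice $K\Lambda_0$ is exact. For fixed $m$ and $V\to\infty$, its group satisfies

$$\log|G|\le(1+o(1))\sqrt{mV\log V}.$$

For fixed $m$ and all large $V$, the terms $2K$ may be omitted.

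*Proof.* i) Let $q$ be the least common multiple of the numbers $|\det B|$ for $B\in\mathcal B$, $B\ne B_0$. Theorem 4 gives $q\le g(V-1)$. Put $\delta=q\lceil K/q\rceil$, which either equals $q$ or is less than $2K$. Since $|\det B|\,\mathbb Z^m\subseteq B\mathbb Z^m$, the lattice $\delta B_0\mathbb Z^m$ lies in $\Lambda_0\cap\delta\mathbb Z^m$. It is exact by Theorem 6.

ii) Argue in the same way, with $B_0$ included in the least common multiple.

iii) Exactness follows from Theorems 4 and 6. The factor $K^m$ in the index is negligible, so consider $G_0=\mathbb Z^m/\Lambda_0$, of order $\prod_p p^{\nu_p}$. This group has $m$ generators and embeds in $\prod_{B\in\mathcal B}\mathbb Z^m/B\mathbb Z^m$. A sum of integers greater than one is at most their product, so Theorem 4 gives

$$\sum_p p\,\nu_p\le V.\tag{9}$$

Call $p$ exceptional if $p^2$ divides $\det B$ for some $B\in\mathcal B$. For the same reason the squares of the exceptional primes sum to at most $V$, so there are $O(V^{1/3})$ of them. The $p$-part of $G_0$ has exponent at most $V$, and hence order at most $V^m$. The exceptional primes therefore contribute $O(V^{1/3}\log V)$ to $\log|G_0|$.

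Every other prime has $\nu_p\le m$. Put $P=\sqrt{V\log V/m}$ and $\lambda=(\log P)/P$. Once $P\ge4$, the quantity $\log p-\lambda p$ is non-negative for $p\le P$ and negative for $p>P$. By (9) these primes contribute at most

$$\lambda V+m\sum_{p\le P}(\log p-\lambda p).$$

Each of the two terms is asymptotic to $mP/2$, and $mP=\sqrt{mV\log V}$.

The last assertion holds because $g$ grows faster than any polynomial. ||

These bounds cannot be improved, even under Bell's hypothesis of boundedness. The matrices used to show this are built on the polytopes called Lawrence prisms in [1].

**Theorem 8.** Fix $m\ge2$. For each $V\ge1$, each of the following holds for some pair $A,c$ with normalized volume $V$ and bounded L.P. regions.

i) There is a dual feasible basis $B_0$ such that $B_0\Delta\mathbb Z^m$ is exact only if $g(V-1)$ divides $\operatorname{lcm}(\delta_1,\dots,\delta_m)$.

ii) Every period is a multiple of $g(V)$.

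iii) Every exact lattice has $\log|G|\ge(1-o(1))\sqrt{mV\log V}$, as $V\to\infty$.

*Proof.* Consider a walk $\kappa^0=0,\kappa^1,\dots,\kappa^T$ in $\mathbb Z^{m-1}$. Its $\ell$-th step has direction $i_\ell$ and positive integer length $q_\ell$, so that $\kappa^\ell=\kappa^{\ell-1}+q_\ell e_{i_\ell}$.

Let $A$ have the columns $(e_i,0)$, $1\le i\le m-1$, of cost zero. For each step $\ell$ add the column

$$(e_{i_\ell},\kappa^\ell_{i_\ell}),\qquad\text{of cost}\quad\sum_{r\le\ell,\ i_r=i_\ell}r\,q_r .$$

The first $m-1$ rows sum to a row of ones, so the L.P. regions are bounded. The convex hull of $0$ and the columns is

$$\Bigl\{(\xi,\eta):\xi\ge0,\ \sum_i\xi_i\le1,\ 0\le\eta\le\sum_i\kappa^T_i\xi_i\Bigr\}.$$

Integration over $\xi$ shows that its normalized volume is $\sum_\ell q_\ell$.

Fix $\ell$. Among the columns of the form $(e_i,\eta)$, the cost minus $\ell\eta$ changes by $(r-\ell)q_r$ across step $r$. Let $u_i$ be its minimum over those columns, and put $u_m=\ell$. Then $u\in U$. The cell $\tau(u)$ consists of the $m-1$ columns $(e_i,\kappa^{\ell-1}_i)$ and the column of step $\ell$. These form a basis $B_\ell$. By Theorem 3, every exact lattice is contained in

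$$B_\ell\mathbb Z^m=\{(\xi,\eta)\in\mathbb Z^m:\eta\equiv\kappa^{\ell-1}\cdot\xi\pmod{q_\ell}\}.\tag{10}$$

i) Take $q_1=1$, and further lengths with sum $V-1$ and least common multiple $g(V-1)$. Let $B_0$ be the unimodular basis $B_1$, and put $\delta=\operatorname{lcm}(\delta_1,\dots,\delta_m)$. Then $B_0\Delta\mathbb Z^m$ contains $(0,\delta)$. If this lattice is exact, (10) shows that every $q_\ell$ divides $\delta$.

ii) Take lengths with sum $V$ and least common multiple $g(V)$, and use (10) in the same way.

iii) For each prime $p\le P$ take $m$ steps of length $p$ in direction $1$, separated by unit steps in directions $1,\dots,m-1$. Modulo $p$, the $m$ long steps start from points of the form

$$\kappa,\quad\kappa+e_1,\quad\dots,\quad\kappa+e_1+\dots+e_{m-1}.$$

Subtracting consecutive congruences (10) gives $\xi\equiv0\pmod p$, and then $\eta\equiv0\pmod p$. So an exact lattice lies in $p\mathbb Z^m$ for every $p\le P$, and

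$$\log|G|\ge m\sum_{p\le P}\log p\sim mP .$$

The length used is $\sum_{p\le P}(mp+m-1)\sim mP^2/(2\log P)$. Choose the largest integer $P$ for which this is at most $V$, and fill up with unit steps. Then $P\sim\sqrt{V\log V/m}$, as required. ||

The corresponding result in terms of the entries needs a different construction.

**Theorem 9.** Fix $m\ge2$, and consider all pairs $A,c$ in which the entries of $A$ have absolute value at most $\alpha$. As $\alpha\to\infty$, the worst-case logarithm of the least index of an exact lattice is

$$\Theta\bigl(\alpha^{m/2}\sqrt{\log\alpha}\bigr).$$

The same holds for the least period and for the least exact uniform modulus. The lower bounds hold with bounded L.P. regions.

*Proof.* Since $V\le m!(2\alpha)^m$, the upper bounds follow from Theorem 7.

For the lower bound, let $H$ be the power of two with $\alpha/6<H\le\alpha/3$, and put

$$\beta=\Bigl\lfloor\bigl(4^{-m}H^{m/2-1}\sqrt{\log H}\bigr)^{1/(m-1)}\Bigr\rfloor,\qquad R=\Bigl\lfloor\frac{H-1}{4\beta}\Bigr\rfloor,\qquad P=\frac{H\beta^{m-1}}2 .$$

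Both $\beta$ and $R$ tend to infinity, and $P$ has order $\alpha^{m/2}\sqrt{\log\alpha}$. Moreover

$$\sum_{p\le P}1\sim\frac{4^{-m}H^{m/2}}{m\sqrt{\log H}},\qquad R^{m-1}\sim\frac{4H^{m/2}}{\sqrt{\log H}} .$$

So for large $\alpha$ we have $\beta\ge3$, and the primes $p\le P$ can be assigned distinct points $\kappa_p$ of the grid $e_1+4\beta\{1,\dots,R\}^{m-1}$. The coordinates of these points are at most $H$.

A basis of determinant $\pm p$ will be placed near the ray through $(H,\kappa_p)$. Write $\kappa=\kappa_p$ and

$$\chi(\xi)=\sum_{i=1}^{m-1}\beta^{i-1}\xi_i .$$

Since $\chi(\kappa)$ is odd, there are integers $H'\in[H,2H)$ and $\eta$ with

$$H\eta-H'\chi(\kappa)=p .$$

Let $\xi^0=\lfloor H'\kappa/H\rfloor$, rounding each coordinate. The integer

$$\eta-\chi(\xi^0)=p/H+\chi(H'\kappa/H-\xi^0)$$

is non-negative and less than $\beta^{m-1}/2+\beta^{m-1}/(\beta-1)\le\beta^{m-1}$. Add its digits in base $\beta$ to the coordinates of $\xi^0$. The result is an integer vector $\kappa'$ with $\chi(\kappa')=\eta$ and $\|\kappa'-H'\kappa/H\|_\infty<\beta$.

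Let $B_p$ have the columns

$$(H,\kappa),\qquad(H',\kappa'),\qquad(H,\kappa+\beta e_i-e_{i+1})\quad(1\le i\le m-2).$$

The vectors $e_1$ and $\beta e_i-e_{i+1}$ form a basis of $\mathbb Z^{m-1}$, in which $\chi$ is the first coordinate. Hence

$$|\det B_p|=|H\eta-H'\chi(\kappa)|=p .$$

Let $A$ consist of the columns of all the $B_p$. Its entries lie in $[0,3H]\subseteq[0,\alpha]$. Its first row is positive, so the L.P. regions are bounded.

It remains to choose the costs. The points $\theta_p=\kappa_p/H$ lie on a cubic grid of spacing $4\beta/H$. Every column $(t,\xi)$ of $B_p$ has $\|\xi/t-\theta_p\|_\infty\le\beta/H$. So $\xi/t$ is strictly nearer, in the Euclidean norm $|\cdot|$, to $\theta_p$ than to any other point of the grid. Put

$$u^p=(-|\theta_p|^2,\,2\theta_p),\qquad c_j=\max_p u^pa_j .$$

Then $u^p\in U$. Since

$$u^p\cdot(t,\xi)=t\bigl(|\xi/t|^2-|\xi/t-\theta_p|^2\bigr),$$

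the cell $\tau(u^p)$ is exactly $B_p$.

By Theorem 3, the index of an exact lattice is divisible by every prime $p\le P$. Its logarithm is therefore at least $(1-o(1))P$. The remaining lower bounds follow because $\delta\mathbb Z^m$ and $\delta B_0\mathbb Z^m$ have index at most $\delta^m\,m!\,\alpha^m$. ||

For $m=1$ the set $\mathcal B$ has at most two members, and $K\Lambda_0$ has index polynomial in $\alpha$.

## 6. Summary

For a given matrix and given linear costs, the divisibility condition (4) is necessary for a group to close the duality gap at every right-hand side. It is sufficient when the lattice lies in $k\mathbb Z^m$ with $k\ge K$, whether or not the L.P. regions are bounded. The group and a finite set of multipliers can then be chosen in advance.

For fixed $m\ge2$ and large $V$, the worst-case uniform modulus is exactly $g(V-1)$ and the worst-case period is exactly $g(V)$. The worst-case group order is $\exp((1+o(1))\sqrt{mV\log V})$.

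The saving over [15] comes from using only the bases of one triangulation. It is obtained for linear costs only, and the group depends on those costs. A smaller group may suffice for a single right-hand side. The best value of the threshold is left open: its dependence on $D$ lies between $D^2$ and $D^3$.
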